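# How many outliers does Fisher's discriminant rule withstand? Maximal error rates for multiple normal groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error rate of Fisher's rule, computed from sample averages and covariances, has an unbounded second order influence function. This suggests that one outlier in the training sample can destroy the rule. We determine how large the error rate can really become, for normal groups with a common covariance matrix and with priors estimated from a random training sample of size $n$.

When all discriminant functions are used, adding $k=o(\sqrt n)$ outliers in the least favourable way is asymptotically exactly as harmful as deleting $k$ dimensions of the data. For any number of discriminant functions, the number of outliers needed to reach the error rate of the majority rule is the rank of the between groups covariance matrix. If the priors are all different, a small fraction $\varepsilon$ of contamination pushes the error rate above this level by at most $\exp(-c/\sqrt\varepsilon)$. We find the best constant $c$ for two groups in two or more dimensions. Finally, for affinely independent centers and all discriminant functions, we compute up to an additive constant how many outliers are needed to reach the error rate of the worst possible rule.

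*Keywords:* Breakdown, Discriminant analysis, Error rate, Fisher rule, Multiple groups, Outliers, Robustness.

## 1 Introduction

A discriminant rule is estimated from a training sample with known group memberships. It is judged by its *error rate*, the probability of misclassifying a future observation. The standard linear rule for $g$ groups goes back to Fisher (1938) and Rao (1948).

Let $H$ be the distribution of a training observation $(X,Y)$, with $X\in\mathbb R^p$ and $Y\in\{1,\ldots,g\}$. Write $q_j$, $T_j$ and $C_j$ for the probability, mean and covariance matrix of group $j$ under $H$. With $\bar T=\sum_jq_jT_j$, the between and within groups covariance matrices are
$$B=\sum_{j=1}^g q_j(T_j-\bar T)(T_j-\bar T)^t,\qquad W=\sum_{j=1}^g q_jC_j. \tag{1.1}$$
Let $V$ contain eigenvectors of $W^{-1}B$ for its $s\ge1$ largest positive eigenvalues (all of them if there are fewer), with $V^tWV=I$. A new observation $x$ goes to the group with the smallest score
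$$D_j^2(x)=(x-T_j)^tM(x-T_j)-2\log q_j,\qquad M=VV^t, \tag{1.2}$$
ties being resolved in favour of the smallest label. For $s=\min(g-1,p)$ we speak of the *full rule*. In that case we take $M=W^{-1}$, which gives the same differences of scores. At the sample level, $H$ is the empirical distribution.

The sensitivity of this rule to outliers has mainly been studied through influence functions (Campbell 1978, Critchley and Vitiello 1991, Croux and Dehon 2001, Prendergast and Smith 2019). Croux, Filzmoser and Joossens (2005) considered normal groups with collinear centers. They showed that the second order influence function of the error rate is unbounded for the classical rule, and bounded for robust plug-in rules. Ferrandi et al (2022) describe the effect of contamination on $B$ and $W$, and Cannings et al (2020) obtain the limiting two-group error rate under random label noise.

An error rate is at most one, however, so an unbounded influence function does not tell us how far it can rise. Nor does the fact that a single outlier makes the estimates break down in the sense of Donoho and Huber (1983). We therefore ask: *what is the largest error rate that $k$ outliers can cause?*

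The closest results known to us concern classifiers that minimise a loss function. Zhao et al (2018) define breakdown through the angle of the coefficient vector. Lu et al (2023) characterise the fraction of added data needed to make a given parameter a stationary point of the loss. For least squares regression any positive fraction suffices, while for logistic regression there is a threshold. Suya et al (2023) find the maximal error rate for the hinge loss, with two univariate normal groups and outliers confined to a bounded interval. We know of no corresponding result for the rule (1.2). We allow several groups, any dimension, and outliers with unrestricted positions and labels.

We obtain three results, all for normal groups with a common covariance matrix.

1. For the full rule and $k=o(\sqrt n)$ outliers, the maximal error rate approaches the largest *optimal* error rate that remains after deleting $k$ dimensions. A single outlier reduces the rule to guessing only if the centers are collinear.
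2. If the priors are all different, the maximal error rate under a fraction $\varepsilon$ of contamination jumps at $\varepsilon=0$ to that of the majority rule, and is then flat to every order in $\varepsilon$.
3. For the full rule and affinely independent centers, the number of outliers needed to reach the worst possible error rate is, up to an additive constant, a function of the group sizes alone. It has order $\sqrt n$ for equal priors and order $n$ otherwise.

Section 2 defines the maximal error rate and gives the inequality behind all three results. Section 3 treats a small number of outliers, and Section 4 larger amounts of contamination. Section 5 works out an example and Section 6 concludes. Proofs are collected in the Appendix.

## 2 Maximal Error Rate

The observations to classify follow a distribution $H_m$ satisfying

**(M)** Group $j$ has probability $\pi_j>0$ and distribution $N(\mu_j,\Sigma)$, with density $f_j$, for $j=1,\ldots,g$. Here $g\ge2$, the centers are distinct and $\Sigma$ is non-singular.

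Let $r$ be the rank of the between groups covariance matrix at $H_m$. It is the dimension of the affine span of the centers. Denote by $\mathrm{ER}(H)$ the error rate at $H_m$ of the rule trained on $H$. Three reference values are
$$\mathrm{ER}_{\rm opt}=1-\int\max_j\pi_jf_j,\qquad \mathrm{ER}_{\rm maj}=1-\max_j\pi_j,\qquad \mathrm{ER}_{\rm worst}=1-\int\min_j\pi_jf_j .$$
The second belongs to the *majority rule*, which always selects a group with the largest prior. The third belongs to the *worst rule*, which selects the group with the smallest posterior probability. No rule has a larger error rate.

The training distribution is
$$H=(1-\varepsilon)H_0+\varepsilon G, \tag{2.1}$$
where $G$ is any distribution of $(X,Y)$ with finite second moments. At the population level, $H_0=H_m$ and the *maximal error rate* is $\mathrm{MER}(\varepsilon)=\sup_G\mathrm{ER}(H)$.

At the sample level, $H_0$ is the empirical distribution of a random sample of size $n$ from $H_m$, with group sizes $n_j$ and group averages $\bar x_j$. Adding $k$ points gives (2.1) with $\varepsilon=k/N$, where $N=n+k$. We define $\mathrm{MER}_n(k)$ as the supremum of $\mathrm{ER}(H)$ over all ways of adding at most $k$ labelled points. These points may depend on the sample and on the model.

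Let $\pi_j^0>0$, $\mu_j^0$ and $S$ be the group probabilities, the group means and the non-singular within groups covariance matrix of $H_0$. Put
$$a_j=T_j-\mu_j^0,\qquad \eta_j=\frac1{(1-\varepsilon)\pi_j^0}-\frac1{q_j}.$$
At the sample level $\eta_j=N(1/n_j-1/m_j)$, with $m_j$ the size of group $j$ after contamination. The usual analysis of variance identity (compare Ferrandi et al 2022, Section 3) reads
$$W=(1-\varepsilon)S+A,\qquad A=\sum_{j:\,\eta_j>0}\frac{a_ja_j^t}{\eta_j}+\varepsilon W_G, \tag{2.2}$$
where $W_G$ is the within groups covariance matrix of $G$. If $\eta_j=0$, then $a_j=0$. It follows that
$$a_j^tW^{-1}a_j\le\eta_j. \tag{2.3}$$
The same mechanism bounds classical Mahalanobis distances (Olkin 1992) and is responsible for the masking of outliers. Here it protects the classification rule.

**Proposition 1** *Let $b_j=MT_j$. For every $G$, every $s$, all $j\ne l$ and all $x$, we have, with $b=b_l-b_j$,*
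$$\frac{D_l^2(x)-D_j^2(x)}2\ \ge\ \log\frac{q_j}{q_l}-\frac{\eta_j}2+\frac{1-\varepsilon}2\,b^tSb-b^t(x-\mu_j^0). \tag{2.4}$$

To interpret (2.4), take $S=I$ and $x=\mu_j^0+Z$. Apart from $\eta_j/2$ and the factor $1-\varepsilon$, the right hand side is the log posterior odds of $j$ against $l$ at the point $b_j+Z$, in an artificial normal model with centers $b_1,\ldots,b_g$. The contaminated rule can thus be compared with the optimal rule of another problem. The handicap $\eta_j/2$ in this comparison does not depend on where the outliers are.

## 3 A Small Number of Outliers

For a linear subspace $U$ of $\mathbb R^p$, let $\mathrm{ER}_{\rm opt}(U)$ be the smallest error rate among all rules that are invariant under translations along $U$. This is the best one can do once the directions in $U$ are deleted. Define
$$e_k=\max_{\dim U\le k}\mathrm{ER}_{\rm opt}(U). \tag{3.1}$$
In the Appendix we check that $e_k$ depends only on the priors and on the Mahalanobis distances between the centers, and that
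$$\mathrm{ER}_{\rm opt}=e_0<e_1<\cdots<e_r=e_{r+1}=\cdots=\mathrm{ER}_{\rm maj}. \tag{3.2}$$

**Proposition 2** *Assume* **(M)**, *with $g$, the priors and the Mahalanobis distances between the centers fixed, and with $p=o(n)$. Let $k_n\ge r$ satisfy $k_n=o(\sqrt n)$. If the priors are all different, $k_n=o(n)$ suffices.*

*(i) For the full rule,*
$$\max_{0\le k\le k_n}|\mathrm{MER}_n(k)-e_k|\to0\quad\text{in probability}. \tag{3.3}$$

*(ii) For every $s\ge1$, $\max_{r\le k\le k_n}|\mathrm{MER}_n(k)-\mathrm{ER}_{\rm maj}|\to0$ in probability. Moreover, there is a $c>0$ such that, with probability tending to one,*
$$e_k\le\mathrm{MER}_n(k)\le\mathrm{ER}_{\rm maj}-c\qquad\text{for all }k<r.$$

If breakdown means that the rule can be made as bad as the majority rule, it takes exactly $r$ outliers, even when only one discriminant function is used. For the full rule, an asymptotically least favourable contamination sends $k$ points to infinity along a basis of a subspace attaining (3.1). Shifting the averages or distorting the metric in any other way does no additional harm.

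As an illustration, take equal priors and affinely independent centers, and multiply the centers by a factor tending to infinity. Deleting $k\le g-1$ dimensions can merge $k+1$ centers, but always leaves at least $g-k$ distinct ones. By compactness of the set of subspaces, $e_k\to k/g$. With ten such well separated groups, the worst single outlier therefore raises the error rate of the full rule to about 10%, whereas guessing gives 90%.

This protection relies on the averages and the covariance matrix failing together. Suppose that the full rule uses sample averages with a scatter estimate that stays bounded and away from singularity. One remote outlier in every group except the rarest then drives the error rate to $1-\min_j\pi_j$. For unequal priors, this is worse than anything the classical rule can suffer under Proposition 2.

## 4 Larger Amounts of Contamination

By Proposition 2, the maximal error rate has a plateau at $\mathrm{ER}_{\rm maj}$. The next result shows how slowly it leaves this plateau.

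**Proposition 3** *Assume* **(M)**, *with priors that are all different.*

*(i) There are constants $c,\varepsilon_0>0$, depending only on the priors, such that for every $s\ge 1$ and $0<\varepsilon\le\varepsilon_0$,*
$$0\le\mathrm{MER}(\varepsilon)-\mathrm{ER}_{\rm maj}\le\exp(-c/\sqrt\varepsilon). \tag{4.1}$$

*(ii) For $g=2$, $p\ge2$ and $\pi_1>\pi_2$,*
$$\lim_{\varepsilon\downarrow0}\sqrt\varepsilon\,\log\{\mathrm{MER}(\varepsilon)-\mathrm{ER}_{\rm maj}\}=-\pi_2\log\frac{\pi_1}{\pi_2}. \tag{4.2}$$

The bound (4.1) is uniform in the dimension, the centers and the covariance matrix. By (4.2), the power of $\varepsilon$ in it cannot be improved in general.

At the far end of the curve lies the *reversal number*
$$K_n=\min\{k:\ \mathrm{MER}_n(k)=\mathrm{ER}_{\rm worst}\}.$$
Taking $x=\bar x_j$ in (2.4) shows that the rule can strictly prefer group $l$ to group $j$ at $\bar x_j$ only if $\log m_j-\eta_j/2<\log m_l$. This leads to the condition
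$$\max_j\Big\{\log m_j-\frac N2\Big(\frac1{n_j}-\frac1{m_j}\Big)\Big\}\le\min_j\log m_j,\qquad N=\sum_jm_j. \tag{4.3}$$
Let $\kappa(n_1,\ldots,n_g)$ be the minimum of $\sum_j(m_j-n_j)$ over all real $m_j\ge n_j$ satisfying (4.3). The minimum exists, since the constraint is closed and $m_j=\max_ln_l$ is feasible. The function $\kappa$ is positively homogeneous of degree one. It turns out that (4.3) is essentially the only obstacle to reversing the rule.

**Proposition 4** *Assume* **(M)** *with $r=g-1$, and consider the full rule. Suppose that in the uncontaminated sample*

- *all groups occur and $S$ is non-singular,*
- *each $\bar x_j$ is strictly closer to $\mu_j$ than to any other center, in the metric $\Sigma^{-1}$,*
- *$n_j\le n_l$ whenever $\pi_j<\pi_l$.*

*Then*
$$\kappa(n_1,\ldots,n_g)\le K_n\le\kappa(n_1,\ldots,n_g)+g(p+2). \tag{4.4}$$

At a fixed model, the three conditions hold with probability tending to one.

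**Corollary 1** *Consider the full rule at a fixed model satisfying* **(M)** *with $r=g-1$.*

*(i) If the priors are not all equal, then $K_n/n\to\kappa(\pi_1,\ldots,\pi_g)>0$ in probability.*

*(ii) If $g=2$, then $K_n=|n_1-n_2|+O_P(1)$.*

*(iii) If $g\ge3$ and the priors are equal, then, with $n_{(1)}$ and $n_{(2)}$ the two smallest group sizes,*
$$K_n=\frac{2n-g\,(n_{(1)}+n_{(2)})}{g-2}+O_P(1). \tag{4.5}$$

For equal priors, the multinomial central limit theorem shows that $K_n/\sqrt n$ converges in law to a positive variable, which has mass in every neighbourhood of zero. Hence $o(\sqrt n)$ in Proposition 2 cannot be replaced by $c\sqrt n$ for any $c>0$.

With equal priors, it is the random imbalance of the group sizes that protects the rule. If the training sample is exactly balanced by design, then $\kappa=0$, and under Proposition 4 already $g(p+2)$ outliers reverse the rule, however large $n$ is.

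## 5 Example

Croux et al (2005) simulate three equiprobable groups with $\Sigma=I$ and centers forming an equilateral triangle of side $\Delta=\sqrt3$. Here $r=2$, and they report $\mathrm{ER}_{\rm opt}=30.35\%$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

Projecting the triangle on a line gives three centers with gaps $d_1,d_2\ge0$, where $d_1+d_2\ge3/2$. The optimal error rate is then $\frac23\{\Phi(-d_1/2)+\Phi(-d_2/2)\}$. Since $d\mapsto\Phi(-d/2)$ is convex and decreasing on $[0,\infty)$, the maximum is at $(d_1,d_2)=(0,3/2)$. This corresponds to an outlier moving parallel to a side of the triangle.

The worst rule is correct when both other centers are closer than the true one. By inclusion and exclusion, this has probability $2\Phi(-\Delta/2)-\mathrm{ER}_{\rm opt}$. Finally, (4.5) reduces to $K_n=3\max_jn_j-n+O_P(1)$. Table 1 collects the results.

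*Table 1: Limiting maximal error rate of the full rule for the equilateral model.*

| Number of outliers | Expression | Percentage |
|---|---|---|
| $0$ | $\mathrm{ER}_{\rm opt}$ | 30.35 |
| $1$ | $\frac13+\frac23\Phi(-3/4)$ | 48.4 |
| from $2$ up to $o(\sqrt n)$ | $2/3$ | 66.7 |
| at least $K_n$ | $1+\mathrm{ER}_{\rm opt}-2\Phi(-\sqrt3/2)$ | 91.7 |

## 6 Conclusions

At the normal model with a common covariance matrix, the classical Fisher rule fails in stages. For the full rule, each of the first $r$ outliers can remove one dimension and, asymptotically, nothing more. A long plateau at the error rate of the majority rule follows. For affinely independent centers, the number of outliers needed for complete reversal is governed by the imbalance of the group sizes. Robust estimators remain advisable, since by (3.2) even one outlier can cause a loss that does not vanish with $n$.

Three questions are left open. For reduced rank rules and $k<r$, we give bounds but no exact limit. The best constant in (4.1) is determined only for two groups. The reversal number is not computed for $r<g-1$.

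## Appendix

**Proof of Proposition 1:** Since $MWM=M$, we have $(T_l-T_j)^tM(T_l-T_j)=b^tWb$. Expanding (1.2) around $T_j$ gives
$$\frac{D_l^2(x)-D_j^2(x)}2=\log\frac{q_j}{q_l}+\frac12b^tWb+b^ta_j-b^t(x-\mu_j^0). \tag{A.1}$$
If $\eta_j>0$, then (2.2) gives $b^tWb\ge(1-\varepsilon)b^tSb+(b^ta_j)^2/\eta_j$, and $\alpha+\alpha^2/(2\eta_j)\ge-\eta_j/2$ for all real $\alpha$. If $\eta_j=0$, then $a_j=0$ and $W\ge(1-\varepsilon)S$ suffices. □

**Notation for the remaining proofs:** By affine equivariance we take $\Sigma=I$ and $\sum_j\pi_j\mu_j=0$. The groups are labelled so that $\pi_1$ is a largest prior. Let $E$ be the span of the centers, and let $Z\sim N(0,I)$ have density $\phi_p$. For centers $\nu=(\nu_1,\ldots,\nu_g)$, not necessarily distinct, the optimal error rate is
$$R(\pi,\nu)=1-\int\max_j\pi_j\phi_p(x-\nu_j)\,dx.$$
We use three elementary properties.

(R1) $|R(\pi,\nu)-R(\pi',\nu')|\le\sum_j|\pi_j-\pi_j'|+\max_j\|\nu_j-\nu_j'\|$.

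(R2) $R(\pi,\nu)\le R(\pi,P\nu)\le\mathrm{ER}_{\rm maj}$ for every orthogonal projection $P$.

(R3) $\mathrm{ER}_{\rm maj}-R(\pi,\nu)\ge\int\{\pi_j\phi_p(x-\nu_j)-\pi_1\phi_p(x-\nu_1)\}_+dx$. This integral is a nondecreasing function of $\|\nu_j-\nu_1\|$, and is positive if $\nu_j\ne\nu_1$.

Note that $\mathrm{ER}_{\rm opt}(U)=R(\pi,P\mu)$, with $P$ the projection on $U^\perp$. By (R1), the maximum in (3.1) is attained.

**Proof of (3.2):** Let $U'$ be the projection of $U$ on $E$. An optimal rule for $U'$ needs only the component of $x$ in $E\cap U'^\perp=E\cap U^\perp$, so it is invariant along $U$. Hence $\mathrm{ER}_{\rm opt}(U)\le\mathrm{ER}_{\rm opt}(U')$, and (3.1) may be restricted to $U\subset E$. Thus $e_k$ depends only on the priors and the distances. Taking $U=E$ gives $e_r=\mathrm{ER}_{\rm maj}$.

Let $k<r$, let $U$ attain $e_k$, and choose $w=P(\mu_i-\mu_l)\ne0$. Consider any line with direction $w$. Far out in one direction, the optimal label based on $Px$ maximises $w^t\mu_j$. Far out in the other direction, it minimises $w^t\mu_j$. These two sets of labels are disjoint. A rule that is invariant along both $U$ and $w$ is therefore suboptimal on a set of positive measure, and $e_{k+1}>e_k$. □

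**Proof of Proposition 2:** Here $o(1)$ denotes a quantity bounded by a function of the uncontaminated sample that tends to zero in probability, uniformly over all additions of at most $k_n$ points. All statements hold with probability tending to one.

*Preliminaries.* The singular values of a $d\times p$ standard normal matrix, with $d\ge p$, lie within $\sqrt p+u$ of $\sqrt d$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek 2001). Since $nS$ is Wishart with $n-g$ degrees of freedom, $\|S-I\|=o(1)$ in operator norm. Also $\|\bar x_j-\mu_j\|$, $q_j-\pi_j$ and $\eta_j$ are $o(1)$.

Let $\gamma_n=\min_{j\ne l}|n_j-n_l|$. Then $k_n/\gamma_n\to0$ in probability. This follows from the law of large numbers for pairs with different priors, and from the central limit theorem for pairs with equal priors. Put $\theta_{jl}=\log(q_j/q_l)$. From $|\theta_{jl}|\ge(\gamma_n-k_n)/N$ and $\eta_j\le Nk_n/n_j^2$ we get
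$$\theta_{jl}\ne0,\qquad \eta_j=o(1)\,|\theta_{jl}|\qquad(j\ne l). \tag{A.2}$$
Furthermore $M\le W^{-1}\le(1+o(1))I$, and (2.3) gives $\|Ma_j\|^2\le\|M\|\eta_j$. Hence the $b_j$ are bounded.

*Comparison with the artificial model.* Fix $j$. For $l\ne j$, write $b=b_l-b_j$, $\beta=\|b\|$ and $\theta=\theta_{jl}$. By (2.4) and (A.2), there is a $\delta=o(1)$ such that $\mu_j+Z$ is correctly classified as soon as
$$b^tZ<\theta+\beta^2/2-\delta(|\theta|+\beta)\qquad\text{for all }l\ne j. \tag{A.3}$$
With $\delta=0$, this is almost surely the event that the optimal rule for priors $q_1,\ldots,q_g$ and centers $b_1,\ldots,b_g$ classifies $b_j+Z$ correctly.

We bound the effect of $\delta\le1/2$ on each inequality in (A.3). If $\beta=0$ there is no effect, because $\theta\ne0$. If $\beta>0$, put $z=\theta/\beta+\beta/2$. The loss in probability is at most
$$\Phi(z)-\Phi\big(z-\delta|z|-\delta(1+\beta/2)\big)\le\delta|z|\phi(z/2)+\delta(1+\beta/2)\phi(0)\le\delta(1+\beta).$$
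Summing over $j$ and $l$ and using (R1), we obtain for every $s$
$$\mathrm{ER}(H)\le R\big(\pi,(b_j)_j\big)+o(1)\le\mathrm{ER}_{\rm maj}+o(1). \tag{A.4}$$

*Upper bound for the full rule.* Adding one point increases the within groups matrix of sums of squares by a matrix of rank at most one. So $A$ in (2.2) has rank at most $k$. Let $P$ be the projection on the kernel of $A$. Then $Pa_j=0$ and $PW=(1-\varepsilon)PS$. Applying $P$ to $Wb_j=T_j$ gives
$$(1-\varepsilon)PSb_j=P\bar x_j,$$
so that $Pb_j=P\mu_j+o(1)$. By (A.4), (R2) and (R1),
$$\mathrm{ER}(H)\le R(\pi,P\mu)+o(1)\le e_k+o(1).$$

*Upper bound for any $s$ and $k<r$.* There is a unit vector $w\in E$ with $Aw=0$. It satisfies $w^tWw=1+o(1)$ and $w^tT_j=w^t\mu_j+o(1)$. The largest eigenvalue of $W^{-1}B$ is therefore at least $\lambda-o(1)$, where $\lambda$ is the smallest positive eigenvalue of $\sum_j\pi_j\mu_j\mu_j^t$.

This largest eigenvalue is the weighted variance of the numbers $v_1^tT_j$, with $v_1$ the first column of $V$. Hence $Q=(T_l-T_j)^tM(T_l-T_j)\ge\lambda/2$ for some pair $j,l$. By (2.3) and the Cauchy–Schwarz inequality,
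$$Q\le\|b_l-b_j\|\,\|\bar x_l-\bar x_j\|+o(1)\sqrt Q.$$
So $\|b_l-b_j\|$, and with it $\max_i\|b_i-b_1\|$, is bounded away from zero. Now (A.4) and (R3) give $\mathrm{ER}(H)\le\mathrm{ER}_{\rm maj}-c$.

*Lower bound for any $s$.* It suffices to consider $1\le k\le r$. Let $w_1,\ldots,w_k$ span a subspace $U$ attaining $e_k$. Keep the sample fixed, add the points $\bar x_1+\omega w_i$ to group 1, and let $\omega\to\infty$. Then
$$NA=\omega^2\Big\{\sum_iw_iw_i^t-\frac{(\sum_iw_i)(\sum_iw_i)^t}{n_1+k}\Big\}\ge\frac{\omega^2n_1}{n_1+k}\sum_iw_iw_i^t,$$
so $w_i^tW^{-1}w_i\to0$. By (2.3), $T_j^tW^{-1}T_j$ stays bounded. Hence $w_i^tb_j\to0$, and the affine functions $D_l^2-D_j^2$ have bounded coefficients.

Along a subsequence these functions converge to affine functions that are invariant along $U$. None of the limits vanishes identically. Indeed, if $q_j>q_l$, its value at $\bar x_j$ is at least $2\theta_{jl}-\eta_j>0$, by (2.4) and (A.2). The rules thus converge almost everywhere to a rule that is invariant along $U$. Dominated convergence gives $\mathrm{MER}_n(k)\ge e_k$. □

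**Proof of Proposition 3(i):** For the lower bound, let $G$ have the priors and centers of $H_m$, and covariance matrix $\omega I$ in each group. As $\omega\to\infty$, $M\to0$ and the rule tends to the majority rule.

For the upper bound, $c$ and $C$ denote positive constants that depend only on the priors and may change from line to line, and $\varepsilon$ is small. Now put $\theta_{jl}=\log(\pi_j/\pi_l)$, $\nu_j=(1-\varepsilon)b_j$, $\beta_{jl}=\|\nu_l-\nu_j\|$ and
$$\Lambda_{jl}=\theta_{jl}+\beta_{jl}^2/2-(\nu_l-\nu_j)^tZ.$$
Both $\eta_j$ and $|\log(q_j/q_l)-\theta_{jl}|$ are at most $C\varepsilon$. Multiplying (2.4) by $1-\varepsilon$ shows that $\mu_j+Z$ is correctly classified if $\Lambda_{jl}>\eta$ for all $l\ne j$, where $\eta=C_0\varepsilon$ for a constant $C_0$. Therefore
$$\mathrm{ER}(H)\le R(\pi,\nu)+\sum_{j\ne l}P_{jl},\qquad P_{jl}=\Pr(0\le\Lambda_{jl}\le\eta,\ \Lambda_{j1}\ge0). \tag{A.5}$$
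We may assume $\eta\le\min_{j\ne l}|\theta_{jl}|/4$, so that $P_{jl}=0$ when $\beta_{jl}=0$. Let $\beta=\max_j\beta_{1j}$; then all $\beta_{jl}\le2\beta$. We distinguish three cases, using a small constant $\beta_0$ and a large constant $C_1\ge C_0$.

*Case 1: $\beta\ge\beta_0$.* The density of $\Lambda_{jl}$ on $[0,\eta]$ is at most $\phi(\theta_{jl}/(2\beta_{jl}))/\beta_{jl}$ if $\beta_{jl}^2\le|\theta_{jl}|/2$, and at most $1/\beta_{jl}$ otherwise. Both bounds are at most $C$, so $P_{jl}\le C\varepsilon$. By (R3) and (A.5), $\mathrm{ER}(H)<\mathrm{ER}_{\rm maj}$.

*Case 2: $(C_1\varepsilon)^{1/4}\le\beta<\beta_0$.* Let $z=\min_{j\ge2}\theta_{1j}/\beta_{1j}$, so that $c/\beta\le z\le C/\beta$. Let $i$ attain this minimum; then $\beta_{1i}\ge c\beta$. For a standard normal $Z_1$ and $u\ge1$ we have $\mathrm E(Z_1-u)_+\ge c\phi(u)/u^2$. Hence (R3) gives
$$\mathrm{ER}_{\rm maj}-R(\pi,\nu)\ge\pi_1\mathrm E(e^{-\Lambda_{1i}}-1)_+\ge\pi_1\beta_{1i}\,\mathrm E(Z_1-z-\beta_{1i}/2)_+\ge c\beta^3\phi(z). \tag{A.6}$$

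To bound $P_{jl}$, put $y=\max(z,|\theta_{jl}|/\beta_{jl})$. For $0\le u\le\eta$, the values of $Z$ with $\Lambda_{jl}=u$ and $\Lambda_{j1}\ge0$ form a convex subset $F_u$ of a hyperplane. This hyperplane has distance at least $(1-C\eta)|\theta_{jl}|/\beta_{jl}-\beta$ from the origin. If $j=1$, then $y=|\theta_{jl}|/\beta_{jl}$. If $j\ge2$, then $\Lambda_{j1}\ge0$ forces $\|Z\|\ge z-\beta$. In both cases $F_u$ has distance at least $d=(1-C\eta)y-\beta>0$ from the origin.

The surface integral of $\phi_p$ over $F_u$ is at most $\phi(d)$. This is clear if the distance $d_0$ of the hyperplane is at least $d$. Otherwise, by convexity, $F_u$ lies in a half-space of the hyperplane at distance $(d^2-d_0^2)^{1/2}$ from its foot point. The integral is then at most $\phi(d_0)e^{-(d^2-d_0^2)/2}=\phi(d)$. It follows that
$$P_{jl}\le\frac{\eta}{\beta_{jl}}\phi(d)\le C\eta\,y\,\phi\big((1-C\eta)y-\beta\big)\le\frac{C\eta}{\beta}\phi(z).$$
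The last step uses that the preceding expression decreases in $y\ge z$ when $\beta_0$ is small, and that $\eta z^2$ and $\beta z$ are bounded. Combining this with (A.5) and (A.6),
$$\mathrm{ER}(H)\le\mathrm{ER}_{\rm maj}-\frac{\phi(z)}\beta\,(c\beta^4-C\varepsilon).$$
Here $c$ and $C$ do not depend on $C_1$. Taking $C_1$ large gives $\mathrm{ER}(H)<\mathrm{ER}_{\rm maj}$.

*Case 3: $\beta<(C_1\varepsilon)^{1/4}$.* Counting only correct classifications in group 1,
$$\mathrm{ER}(H)-\mathrm{ER}_{\rm maj}\le\sum_{l\ge2}\Pr(\Lambda_{1l}\le\eta)\le g\,\Phi(-c\varepsilon^{-1/4}),$$
which gives (4.1). □

**Proof of Proposition 3(ii):** Put $\tau=\log(\pi_1/\pi_2)$, $b=b_2-b_1$, $\beta=\|b\|$, $\alpha_j=b^ta_j$, $Q=b^tWb$ and $J=Q-(1-\varepsilon)\beta^2$. By (2.2), $J\ge\sum_j\alpha_j^2/\eta_j$, omitting terms with $\eta_j=0$. For $\beta>0$, identity (A.1) gives
$$\mathrm{ER}(H)-\pi_2=\pi_1\Phi(-u_1/\beta)\,(1-e^{\psi}),\qquad \psi=\log\frac{\pi_2\Phi(-u_2/\beta)}{\pi_1\Phi(-u_1/\beta)}, \tag{A.7}$$
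where
$$u_1=\log(q_1/q_2)+Q/2+\alpha_1,\qquad u_2=\log(q_1/q_2)-Q/2+\alpha_2.$$
For fixed $\beta$, the function $\psi$ increases in $u_1$ and decreases in $u_2$.

Let $\varepsilon\to0$ and $\beta\to0$, and consider the reference point $(u_1^0,u_2^0)=(\tau+\beta^2/2,\ \tau-\beta^2/2)$. There $\pi_1\phi(u_1^0/\beta)=\pi_2\phi(u_2^0/\beta)$. The Mills ratio $\Phi(-x)/\phi(x)$ has logarithmic derivative $-(1+o(1))/x$ as $x\to\infty$. So $\psi=(1+o(1))\beta^2/\tau$ at the reference point.

Within $O(\varepsilon)$ of this point, the partial derivatives of $\psi$ are $\pm(1+o(1))\tau/\beta^2$. Since $|\alpha_j|\le\sqrt{\eta_jJ}$, the condition $J=O(\varepsilon)$ implies $u_j-u_j^0=O(\varepsilon)$, and then
$$\psi=(1+o(1))\frac{\beta^2}\tau+\frac\tau{\beta^2}\{J+\alpha_1-\alpha_2+o(\varepsilon)\}. \tag{A.8}$$

*Upper bound.* Take any sequence of contaminations with $\varepsilon\to0$ and $\mathrm{ER}(H)>\pi_2$. It must fall under Case 3 above, so $\beta\to0$. Also $\beta>0$, since otherwise (2.4) would give the majority rule. Thus $\psi<0$.

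If $J/\varepsilon\to\infty$ along a subsequence, then eventually $u_1>u_1^0$ and $u_2<u_2^0$, which gives $\psi>0$. Hence $J=O(\varepsilon)$ and (A.8) applies. Completing squares, and using $\eta_j=(1+o(1))\,\varepsilon\,G(Y=j)/\pi_j^2$,
$$J+\alpha_1-\alpha_2\ge-\frac{\eta_1+\eta_2}4\ge-(1+o(1))\frac\varepsilon{4\pi_2^2}.$$
So $\psi<0$ forces $\beta^2\le(1+o(1))\tau\sqrt\varepsilon/(2\pi_2)$. As $u_1\to\tau$, (A.7) yields
$$\mathrm{ER}(H)-\pi_2\le\exp\{-(1+o(1))\pi_2\tau/\sqrt\varepsilon\}.$$

*Lower bound.* Fix $0<\xi<\tau/(2\pi_2)$ and put $\beta_*^2=\xi\sqrt\varepsilon$. Let $G$ be concentrated on group 2. Since $p\ge2$, for small $\varepsilon$ there is a unit vector $v$ with
$$v^t(\mu_2-\mu_1)=(1-\varepsilon)\beta_*-\eta_2/(4\beta_*).$$
Choose the mean of $G$ such that $a_2=\eta_2v/(2\beta_*)$, and give $G$ the covariance matrix $\omega(I-vv^t)$. As $\omega\to\infty$, (2.2) shows that $b\to\beta_*v$. Hence $\alpha_2\to\eta_2/2$ and, from $Q=b^t(T_2-T_1)$, also $J\to\eta_2/4$.

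At these limiting values, (A.8) gives
$$\psi=\sqrt\varepsilon\,\{\xi/\tau-\tau/(4\pi_2^2\xi)+o(1)\},$$
and the constant in braces is negative. By (A.7),
$$\liminf_{\varepsilon\downarrow0}\sqrt\varepsilon\log\{\mathrm{MER}(\varepsilon)-\pi_2\}\ge-\tau^2/(2\xi).$$
Letting $\xi\uparrow\tau/(2\pi_2)$ completes the proof. □

**Proof of Proposition 4:** Write $F_j=\log m_j-\eta_j/2$ for the expression in braces in (4.3). It decreases with $N$ when $m_j$ is kept fixed.

*Lower bound.* Suppose that $\mathrm{MER}_n(k)=\mathrm{ER}_{\rm worst}$. Take a sequence of contaminations, all with the same sizes $m_j$, whose error rates tend to $\mathrm{ER}_{\rm worst}$. The worst rule is unique almost everywhere, so a subsequence of the rules converges to it almost everywhere.

Fix $j\ne l$ with $\pi_j\ge\pi_l$. The centers are affinely independent, so the vector $(\log(\pi_if_i/\pi_1f_1))_{i\ge2}$ takes every value in $\mathbb R^{g-1}$. The regions where the worst rule selects $j$ and $l$ therefore have non-empty interiors and share a facet. In particular, $D_j^2-D_l^2$ is eventually not identically zero.

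Normalise the coefficients of this affine function to unit length, and pass to a limit. The limit is non-negative on the region of $l$ and non-positive on that of $j$. It is thus a positive multiple of $\log(\pi_jf_j/\pi_lf_l)$, which is positive at $\bar x_j$ by assumption. Hence $D_j^2(\bar x_j)>D_l^2(\bar x_j)$ for some member of the sequence, and (2.4) gives
$$F_j<\log m_l\qquad\text{whenever }j\ne l\text{ and }\pi_j\ge\pi_l. \tag{A.9}$$

Now let $l$ minimise $m_l$. Set $\tilde m_j=n_j$ if $\pi_j<\pi_l$, and $\tilde m_j=m_j$ otherwise. Since $\sum_j\max(\tilde m_j,m_l)\le N$, there is a $u\ge m_l$ for which the numbers $m_j'=\max(\tilde m_j,u)$ sum to $N$. Their minimum is $m_l'=u$.

Let $F_j'$ be the value of $F_j$ at these new sizes. If $m_j'=u$, then $F_j'\le\log u$ trivially. If $m_j'>u$, then $\pi_j\ge\pi_l$, because otherwise $\tilde m_j=n_j\le n_l\le u$. In that case $F_j'=F_j<\log u$ by (A.9). So the $m_j'$ satisfy (4.3), and $\kappa\le k$.

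*Upper bound: the group sizes.* Let real numbers $m_j$ attain $\kappa$, and put $m_j'=\lceil m_j\rceil+u$ with $u=p+1$. This uses at most $\kappa+g(p+2)$ outliers, with at least $p+1$ in each group. Since $u\ge2$ and $N>m_j$,
$$F_j'\le F_j+\log\Big(1+\frac u{m_j}\Big)+\frac1{m_j+u}-\frac{Nu}{2m_j(m_j+u)}<\log(\min_im_i+u).$$
Dropping the primes, we have integer sizes for which (4.3) holds strictly.

With these sizes, the $T_j$ can be given arbitrary values. Moreover $W_G$ can be any positive semidefinite matrix: spread the outliers of group 1 around their average, and let those of each other group coincide. By (2.2), given $T_1,\ldots,T_g$ and $W$ are attainable provided that
$$W\ge(1-\varepsilon)S+\sum_j(T_j-\bar x_j)(T_j-\bar x_j)^t/\eta_j. \tag{A.10}$$

*Upper bound: the positions.* Let $l$ minimise $m_l$, and take $\ell$ with $\max_jF_j<\ell<\log m_l$. Put $\rho_j=2(\log m_j-\ell)$, so that $0<\rho_j<\eta_j$. As $\ell\uparrow\log m_l$, all $\rho_j$ decrease and $\rho_l\to0$. We can therefore arrange that
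$$\rho_l/\eta_l+\max_{j\ne l}\rho_j/\eta_j<1.$$
Since $p\ge g-1$, there are vectors $y_j$ with $\|y_j\|^2=\rho_j$ such that those with $j\ne l$ are orthogonal and $y_l$ is a negative multiple of one of them. The $y_j$ are affinely independent, and
$$\sum_jy_jy_j^t/\eta_j<I. \tag{A.11}$$

The worst rule maximises $d_j-\mu_j^tx$, where $d_j=\|\mu_j\|^2/2-\log\pi_j$. By affine independence, there is an invertible matrix $L$ with $L^t(y_j-y_1)=-(\mu_j-\mu_1)$ for all $j$. For small $h>0$, define
$$y_j(h)=(1-2hd_j/\rho_j)^{1/2}y_j,\qquad T_j=(hL)^{-1}y_j(h),\qquad W=(h^2L^tL)^{-1}.$$
Multiply (A.10) by $hL$ on the left and by $hL^t$ on the right. Its left hand side becomes $I$, and its right hand side tends to $\sum_jy_jy_j^t/\eta_j$ as $h\to0$. By (A.11), these values of $T_j$ and $W$ are attainable for small $h$.

Up to terms not depending on $j$, the quantity $-D_j^2(x)/2$ equals
$$\log m_j-\tfrac12\|y_j(h)\|^2+h\,y_j(h)^tLx=\ell+h\{d_j+y_j(h)^tLx\}.$$
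As $h\to0$, the rule therefore converges almost everywhere to the worst rule, and its error rate tends to $\mathrm{ER}_{\rm worst}$. □

**Proof of Corollary 1:** By (4.4), it suffices to study $\kappa$.

(i) The constraints defining $\kappa$ are closed and the minimisers are locally bounded, so $\kappa$ is lower semicontinuous. Adding any $u>0$ to all $m_j$ raises $F_j$ by less than $\log(1+u/m_j)$, and so makes all constraints strict. Hence $\kappa$ is also upper semicontinuous. Homogeneity now gives the limit. If $\kappa(\pi_1,\ldots,\pi_g)=0$, then (4.3) holds with $m_j=n_j=\pi_j$, which forces the priors to be equal.

(ii) Suppose $n_1\ge n_2$. Equalising the two groups shows that $\kappa\le n_1-n_2$. With fewer additions we have $m_2<n_1$ and $N<2n_1$. For such a fixed $N$, the function $F_1$ increases in $m_1\ge n_1$. Hence $F_1\ge\log n_1>\log m_2$, and (4.3) fails.

(iii) Put $\delta_j=n_j-n/g$ and $k_j=m_j-n_j$. Equalising the groups shows that $\kappa=O_P(\sqrt n)$. Uniformly over $k_j$ of this order,
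$$\frac ng\log\frac{gm_j}n=\delta_j+k_j+O_P(1),\qquad \frac ng\cdot\frac{\eta_j}2=\frac g2k_j+O_P(1).$$
Up to errors $O_P(1)$, condition (4.3) thus says that the intervals $[\delta_j-(g/2-1)k_j,\ \delta_j+k_j]$ have a common point $u$. Since $g\ge3$, these errors can be absorbed by increasing each $k_j$ by $O_P(1)$. Therefore
$$\kappa=\min_u\sum_j\Big\{(u-\delta_j)_++\frac2{g-2}(\delta_j-u)_+\Big\}+O_P(1).$$
If $i$ of the $\delta_j$ lie below $u$, this convex function has slope $g(i-2)/(g-2)$. It is minimal between the second and third smallest $\delta_j$. Using $\sum_j\delta_j=0$, the minimum equals $-g(\delta_{(1)}+\delta_{(2)})/(g-2)$, which gives (4.5). □
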